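# Transition Laws under Which Damped Value-Iteration Converges Geometrically in Undiscounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value-iteration, damped by the usual aperiodicity transformation, in finite undiscounted zero-sum stochastic games. We determine the transition laws under which it converges geometrically for all rewards whose optimality equation is solvable with a constant gain. The condition is that no pure stationary policy pair have a recurrent state from which each player, by a single deviation, can send the system to another recurrent class. When it fails, some such rewards produce an error of order at least $1/n$, although these rewards form a null set. For arbitrary rewards the gain may depend on the state. Adding one further condition then characterizes geometric convergence that is uniform over initial vectors at bounded distance from the ray through the gain vector. The constant-gain characterization extends to stochastic renewal games, without separability of the holding times.

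---

TWO PLAYERS control a system with states $\Omega=\{1,\dots,N\}$. In state $i$ they simultaneously select actions $k$ and $l$ from finite sets $K(i)$ and $L(i)$. Player 2 pays $q_i^{kl}$ to player 1, and the system moves to state $j$ with probability $P_{ij}^{kl}$. We call $P$ the *transition law* and $q$ the *rewards*. The criterion is the long run average payment, and $g^*\in E^N$ denotes the asymptotic value vector. For $x\in E^N$ put

$$A_i(x)=\Big[\sum_j P_{ij}^{kl}(x_j-x_i)\Big]_{k,l},\qquad M_i(x)=[q_i^{kl}]+A_i(x),\qquad F(x)_i=\operatorname{val}M_i(x).$$

Fix $0<\tau<1$. Our subject is the iteration

$$x(n+1)=x(n)+\tau F(x(n)), \tag{1}$$

together with its lower and upper bounds for the value,

$$d(n)=\min_i F(x(n))_i,\qquad u(n)=\max_i F(x(n))_i .$$

Apart from a scale factor and an additive normalization, (1) is Algorithm 2 of Federgruen [7], that is, value-iteration after Schweitzer's data-transformation [13]. Federgruen works with two conditions, the first of which we state in the equivalent form given by his Lemma 1.

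**(H1):** The optimality equation $F(v)=g\mathbf 1$ has a solution $v\in E^N$, $g\in E^1$. (Then $g^*=g\mathbf 1$.)

**(H2):** Every pair of pure stationary policies has a single recurrent class.

His Theorem 2 and its proof show that under (H2) the normalized iterates and both bounds converge geometrically. Akian, Gaubert, Naepels and Terver [2] obtained explicit contraction factors, again under (H2). Under (H1) alone, the bounds converge to $g$ (van der Wal [16]), and the normalized iterates converge as well (Gaubert and Stott [8]; see [2], Theorem 15). Akian, Gaubert and Nussbaum [3] give a criterion for a geometric rate in terms of the semiderivative at a solution.

With one player, no recurrence condition is needed: Schweitzer and Federgruen [14] showed that whenever value-iteration converges, it does so geometrically. If in each state only one player affects the transitions, $F$ is still piecewise affine, and polyhedral tools such as Kohlberg's invariant half-lines [12] apply. For general games the rate can be far slower [6, 9]. The value itself can now be approximated in polynomial time by other means [4], but this does not tell us when (1) is fast. To our knowledge, the boundary between the fast and the slow transition laws has not been located. We locate it here.

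Let $(f,h)$ be a pure stationary pair, and let $i$ belong to one of its recurrent classes $R$. Let $e_j$ be the probability that, under $(f,h)$, the system never enters $R$ when started in $j$. We say that player 1 *can escape at* $i$ if $\sum_jP_{ij}^{k,h_i}e_j>0$ for some $k$. Likewise, player 2 can escape at $i$ if $\sum_jP_{ij}^{f_i,l}e_j>0$ for some $l$.

**(H3):** No pure stationary pair has a recurrent state at which both players can escape.

This condition depends only on which transition probabilities are positive. Theorem 1 shows that it is necessary and sufficient for geometric convergence under all rewards that satisfy (H1). Theorem 2 shows that, whatever the law, the rewards that satisfy (H1) without geometric convergence form a null set.

To dispense with (H1) we need a second condition. A *strict saddle block* of a matrix $A$ is a nonempty product $K^\circ\times L^\circ$ of rows and columns such that

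- $A^{kl}=0$ for $k\in K^\circ,\ l\in L^\circ$;
- $A^{kl}>0$ for $k\in K^\circ,\ l\notin L^\circ$;
- $A^{kl}<0$ for $k\notin K^\circ,\ l\in L^\circ$.

**(H4):** Each matrix $A_i(a)$ has a strict saddle block whenever $a\in E^N$ solves

$$\operatorname{val}A_i(a)=0\qquad\text{for all } i\in\Omega. \tag{2}$$

Theorem 3 shows that under (H3) and (H4), $x(n)-n\tau g^*$ converges geometrically for all rewards and all initial vectors. It also shows that both conditions are necessary if the estimate is to be uniform along the ray through $g^*$. As a corollary, the gap $u(n)-d(n)$ closes geometrically for all rewards exactly when (H3) holds and (2) has only constant solutions.

Some examples show the scope of the conditions.

- (H2) implies (H3), since then $e=0$. It also implies (H4). Indeed, the states where a nonconstant solution of (2) is largest, and those where it is smallest, would form disjoint closed sets for some pure pair.
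- Both conditions hold if in each state only one player affects the transitions.
- (H3) holds if in each state one player determines the *set* of possible successors, even though the probabilities depend on both. The Big Match is of this kind; it violates (H4).
- Take two states, in each of which player 1 may stay or attempt to switch. An attempt succeeds with a positive probability that depends on player 2's action. Then (H3) holds and (2) has only constant solutions, although (H2) fails and both players affect the transitions.
- Take two states and two actions for each player, and let the state change unless both use their first action. Again (2) has only constant solutions, but (H3) fails.

Our rate constants come from a compactness argument. Unlike those of [2], they are not explicit, and they may depend on the rewards.

Federgruen extended his methods to stochastic renewal games with separable holding times, and left the general case open. We treat it by adding $N$ states in which no decision is made.

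Section 1 collects the facts we use. Section 2 deals with a constant gain and Section 3 with a state-dependent gain. Renewal games are the subject of the appendix, Section 4.

## 1. NOTATION AND PRELIMINARIES

For a vector or a matrix, $|\cdot|$ is the largest absolute value of an entry, and $\operatorname{sp}x=\max_ix_i-\min_ix_i$. Since $|\operatorname{val}A-\operatorname{val}B|\le|A-B|$, the map $F$ is Lipschitz. Write $Hx=x+\tau F(x)$, so that

$$(Hx)_i=(1-\tau)x_i+\tau\operatorname{val}\Big[q_i^{kl}+\sum_jP_{ij}^{kl}x_j\Big].$$

Thus $H$ is monotone, commutes with the addition of multiples of $\mathbf 1$, and is nonexpansive for $|\cdot|$.

Stationary policies are randomized unless called pure. A stationary pair $(f,h)$ has transition matrix $P(f,h)$, and we put $\tilde P(f,h)=(1-\tau)I+\tau P(f,h)$. A stationary policy is *optimal at* $x$ if its $i$th component is optimal in the matrix game $M_i(x)$, for every $i$. We write $(f_n,h_n)$ for any pair that is optimal at $x(n)$.

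If $f$ is optimal at $y$ and $h$ is optimal at $x$, then $F(y)_i\le f_iM_i(y)h_i$ and $F(x)_i\ge f_iM_i(x)h_i$. Hence

$$F(y)-F(x)\le (P(f,h)-I)(y-x). \tag{3}$$

Let $(f,h)$ be optimal at $x$ and $(f',h')$ at $Hx$. Applying (3) in both directions gives

$$\tilde P(f,h')F(x)\le F(Hx)\le\tilde P(f',h)F(x). \tag{4}$$

So $d(n)$ is nondecreasing and $u(n)$ is nonincreasing. Under (H1), applying (3) at a largest and at a smallest component of $x(n)-v$ gives $d(n)\le g\le u(n)$.

Every entry of $(f_n)_iM_i(x(n))$ is at least $F(x(n))_i$. Summing along the play $i_0,i_1,\dots$, we find that if player 1 uses $f_n$ throughout, then against any policy of player 2

$$E[\text{total reward in } m \text{ stages}]\ \ge\ \sum_{t<m}E\,F(x(n))_{i_t}-\operatorname{sp}x(n). \tag{5}$$

In particular $f_n$ guarantees the average $d(n)$. Symmetrically, $h_n$ holds the average down to $u(n)$.

We use two classical theorems.

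*Bewley and Kohlberg* [5]. For $r>0$ let $z(r)$ be the unique solution of $F(z)=rz$; up to a factor $1+r$, it is the discounted value at interest rate $r$. It has a Puiseux expansion at $r=0$, so that

$$z(r)=r^{-\beta_1}a_1+\dots+r^{-\beta_p}a_p+a_0+o(1),\qquad \beta_1>\dots>\beta_p>0, \tag{6}$$

with $\beta_1=1$ and $a_1=g^*$. (Zero coefficients are allowed.) In particular $F(z(r))\to g^*$ as $r\downarrow0$.

*Shapley and Snow* [15]. Let $\sigma(G')$ denote the sum of the cofactors of a square matrix $G'$, with $\sigma=1$ in size one. Every matrix $G$ has a square submatrix $G'$, called a *kernel*, such that $\sigma(G')\ne0$, $\operatorname{val}G=\det G'/\sigma(G')$, and some optimal pair of $G$ uses only the rows and columns of $G'$.

It follows that *$\operatorname{val}(tA+B)$ is a rational function of $t$ for large $t$.* Indeed, it is a continuous selection from finitely many rational functions, and distinct rational functions eventually do not meet.

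## 2. CONSTANT GAIN; A NECESSARY AND SUFFICIENT CONDITION FOR A GEOMETRIC RATE

We first show that under (H3) each recurrent class can be enlarged to a set which, state by state, one player can hold without help. We say that $f$ *holds $S$ at $i$* if $\sum_{j\in S}P_{ij}^{kl}=1$ for every $k$ in the support of $f_i$ and every $l\in L(i)$. The definition for $h$ is symmetric.

**LEMMA 1.** *Assume (H3). Let $(f,h)$ be a stationary pair and $R$ a recurrent class of $P(f,h)$. There is a set $S\supseteq R$ with the following properties.*

(a) *At every $i\in S$, either $f$ or $h$ holds $S$.*

(b) *A Markov chain started in $S$, whose transition matrices are of the form $\tilde P(\cdot,\cdot)$ and may vary with time, enters $R$ with probability one.*

*Proof.* Call a set *closable* if each of its states has an action pair whose successors all lie in the set. Let $Z$ be the union of all closable subsets of $\Omega\setminus R$; it is closable, and possibly empty. Let $O\supseteq Z$ consist of the states from which $Z$ can be reached along a path that lies in $\Omega\setminus R$, each step having positive probability under some action pair. Put $S=\Omega\setminus O$. By construction, no action pair leads from $S\setminus R$ into $O$. This proves (a) for $i\in S\setminus R$.

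Put $R_0=R$. Obtain $R_{\nu+1}$ by adding to $R_\nu$ those states of $S$ from which every action pair leads into $R_\nu$ with positive probability. When this sequence becomes stationary, $S\setminus R_\nu$ is closable. It is then contained in $Z$, and hence is empty. Therefore, from any state of $S$, a chain as in (b) enters $R$ within $N$ steps with probability at least $(\tau p_{\min})^N$, where $p_{\min}$ is the least positive transition probability. The chain stays in $S$ until it enters $R$, so (b) follows.

Now let $i\in R$, and let $X$ be the set of action pairs at $i$ that lead into $O$ with positive probability. We claim that $X$ is a product set. Otherwise there are $(k,l'),(k',l)\in X$ with $(k,l)\notin X$. Define a pure stationary pair as follows.

- At $i$, use $(k,l)$.
- At $j\in R\setminus\{i\}$, use actions in the supports of $f_j$ and $h_j$ that realize the first step of a shortest path to $i$ in the graph of $P(f,h)$.
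- On $S\setminus R$, use any actions.
- On $Z$, use actions that keep the system in $Z$.
- On $O\setminus Z$, use actions that realize the first step of a shortest path to $Z$ within $O$.

Under this pair $S$ is closed, and $i$ is accessible from all of $S$. So $i$ is recurrent and its class lies in $S$. From every state of $O$ the system avoids $S$ forever with positive probability. Hence player 1 can escape at $i$ by using $k'$, and player 2 by using $l'$. This contradicts (H3).

Thus $X=K'\times L'$, where the factors may be empty. Since $R$ is closed under $P(f,h)$, the product of the supports of $f_i$ and $h_i$ misses $X$. So the support of $f_i$ misses $K'$, or that of $h_i$ misses $L'$. This is (a). ∎

Near a solution with zero gain, a set held in this way cannot rise as a whole. This is clear where player 2 holds the set. Where player 1 holds it, the reason is an exact identity that comes from complementary slackness.

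**LEMMA 2.** *Let $F(v)=0$ and $y^m\to v$. Let $f^m$ be optimal for player 1 at $y^m$, with $f^m\to f$, and let $h$ be optimal for player 2 at $v$. Suppose that at every state of a nonempty set $S$, either $f$ or $h$ holds $S$. Then $\min_{i\in S}F(y^m)_i\le0$ for all large $m$.*

*Proof.* Let $h^m$ be optimal for player 2 at $y^m$. We first show that, for all large $m$ and all $i$,

$$F(y^m)_i=f_i\,A_i(y^m-v)\,h^m_i. \tag{7}$$

For large $m$ the support of $f_i$ is contained in that of $f_i^m$. Its rows are therefore best replies to $h_i^m$, and $F(y^m)_i=f_iM_i(y^m)h_i^m$.

Next, a column $l$ can be used by $h_i^m$ only if $(f_i^mM_i(y^m))_l=F(y^m)_i$. The left side tends to $(f_iM_i(v))_l$ and the right side to $0$. So for large $m$, $h_i^m$ uses only columns with $(f_iM_i(v))_l=0$. Hence $f_iM_i(v)h_i^m=0$. Since $M_i(y^m)=M_i(v)+A_i(y^m-v)$, we obtain (7).

Let $i$ maximize $(y^m-v)_i$ over $S$. Then $A_i(y^m-v)^{kl}\le0$ for every pair $(k,l)$ whose successors all lie in $S$. If $f$ holds $S$ at $i$, (7) gives $F(y^m)_i\le0$. If $h$ holds $S$ at $i$, then $M_i(y^m)h_i\le M_i(v)h_i\le0$, and again $F(y^m)_i\le0$. ∎

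The next lemma gives the converse. It embeds in the given law a degenerate $2\times2$ game, of the kind familiar from recursive games [6, 9].

**LEMMA 3.** *If (H3) fails, there are rewards with $F(0)=0$ and an initial vector such that $x(n)\to0$ and, for all $n$,*

$$\operatorname{sp}x(n)\ge\frac1{4(n+1)},\qquad \tau\sum_{m\ge n}\big(u(m)-d(m)\big)\ge\frac1{4(n+1)} .$$

*The reward is zero in every state that has only one action pair.*

*Proof.* Let $(f,h)$, $R$, $i$ and $e$ describe a violation of (H3), with escaping actions $k'$ and $l'$. Then $P(f,h)e=e$ and $e=0$ on $R$. There is at least one other recurrent class, and $e=1$ on all such classes. Also $k'\ne f_i$ and $l'\ne h_i$. Put

$$b=\sum_jP_{ij}^{f_i,l'}e_j>0,\qquad c=\sum_jP_{ij}^{k',h_i}e_j>0,\qquad \delta=\sum_jP_{ij}^{k'l'}e_j .$$

Call the actions $f_j$ and $h_j$ *admitted* in state $j$, and in state $i$ admit $k'$ and $l'$ as well. Let the reward be $4$ if only player 1 uses an admitted action, and $-4$ if only player 2 does. Let $q_i^{k'l'}=-1$, and let all other rewards be $0$. When $\operatorname{sp}x\le1$, each $F(x)_j$ equals the value of the submatrix of admitted actions. In particular $F(0)=0$, and $F(x)_j=(P(f,h)x)_j-x_j$ for $j\ne i$.

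For $0\le s\le\frac14$ let $\xi(s)=s(e-\mathbf 1)$. Then $F(\xi(s))_j=0$ for $j\ne i$, while for $s>0$

$$F(\xi(s))_i=\operatorname{val}\begin{pmatrix}0&sb\\ sc&s\delta-1\end{pmatrix}=\frac{s^2bc}{1+s(b+c-\delta)}\in(0,2s^2]. \tag{8}$$

Let $s_n=1/(4(n+1))$ and $x(0)=\xi(s_0)$. Since $s_n-s_{n+1}\ge2s_n^2$, we have $H\xi(s_n)\le\xi(s_{n+1})$. Also $Hx(0)\ge x(0)$. By monotonicity, $x(n)$ is nondecreasing and

$$\xi(s_0)\le x(n)\le\xi(s_n)\le0 .$$

Hence $x(n)$ vanishes on the recurrent classes other than $R$, and $x(n)_i\le-s_n$.

The limit $v$ of $x(n)$ satisfies $F(v)=0$. It is thus harmonic for $P(f,h)$ off $i$, and zero on the other recurrent classes. The chain started in $j$ reaches $i$ with probability $1-e_j$, and otherwise reaches one of those classes. So $v=\xi(-v_i)$, and (8) forces $v=0$.

The bound on $\operatorname{sp}x(n)$ is now clear. Finally, $d(m)=0$ for all $m$, and $\tau\sum_{m\ge n}u(m)\ge v_i-x(n)_i\ge s_n$. ∎

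**THEOREM 1.** *For a transition law $P$ and any $0<\tau<1$, the following are equivalent.*

(a) *$P$ satisfies (H3).*

(b) *For all rewards satisfying (H1) and every $\rho>0$, there are constants $C$ and $\gamma<1$ with the following property. Whenever $\operatorname{sp}x(0)\le\rho$, the limit $v=\lim_n\,(x(n)-n\tau g^*)$ exists, solves the optimality equation, and satisfies, for all $n$,*

$$|x(n)-n\tau g^*-v|+u(n)-d(n)\le C\gamma^n\,\big(u(0)-d(0)\big). \tag{9}$$

(c) *For all rewards satisfying (H1), the iteration started at $x(0)=0$ has $u(n)-d(n)=o(n^{-2})$.*

*Proof.* Clearly (b) implies (c). If (a) fails, take the rewards and the initial vector $x^0$ of Lemma 3, and replace each $[q_i^{kl}]$ by $M_i(x^0)$. This replaces $F(x)$ by $F(x+x^0)$. So (H1) still holds, and the iteration from $0$ has the bounds $d(n)$, $u(n)$ of Lemma 3. Thus (c) fails.

It remains to derive (b) from (a). Subtract the gain from all rewards, so that $g^*=0$, and let $V=\{v:F(v)=0\}$. Let $\mathcal B$ be any closed ball centered at a point of $V$; it is invariant under $H$. We shall find an integer $m\ge2$ such that

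$$|F(H^mx)|\le(1-1/m)\,|F(x)|\qquad\text{for all }x\in\mathcal B. \tag{10}$$

This suffices. After adding a multiple of $\mathbf 1$, every $x(0)$ with $\operatorname{sp}x(0)\le\rho$ lies in one fixed such ball. By (4), $|F(x(n))|$ is nonincreasing, and $|F(x(0))|\le u(0)-d(0)$. Hence

$$|F(x(n))|\le(1-1/m)^{\lfloor n/m\rfloor}\big(u(0)-d(0)\big),$$

and summing the increments in (1) gives (9).

*Step 1.* This step does not use (H3). It follows the largest component of $F$ backwards in time, in the spirit of the convergence proofs in [11] and [16].

Suppose that for each $m\ge2$ some $x^m\in\mathcal B$ violates (10). Then $\varepsilon_m=|F(x^m)|>0$. Pass to a subsequence and, if necessary, interchange the players and change all signs. We may then assume that

$$\max_iF(H^mx^m)_i>(1-1/m)\varepsilon_m .$$

For $0\le s\le m$ put $y^m(s)=H^{m-s}x^m$, and let $(f^m(s),h^m(s))$ be optimal at $y^m(s)$. Along a diagonal subsequence, $\varepsilon_m$ converges, each $y^m(s)$ converges, and for every $s$

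$$f^m(s)\to f(s),\qquad h^m(s)\to h(s),\qquad F(y^m(s))/\varepsilon_m\to w(s)\in[-1,1]^N .$$

Since $y^m(s)=Hy^m(s+1)$, (4) yields

$$\tilde P(f(s+1),h(s))\,w(s+1)\le w(s)\le\tilde P(f(s),h(s+1))\,w(s+1). \tag{11}$$

Let $\Lambda(s)=\{i:w(s)_i=1\}$, so that $\Lambda(0)\neq\emptyset$. By the right inequality in (11), all successors of a state $i\in\Lambda(s)$ under $\tilde P(f(s),h(s+1))$ lie in $\Lambda(s+1)$. These include $i$ itself. So the sets $\Lambda(s)$ increase, and they equal a fixed set $\Lambda$ for all $s\ge s_0$. Moreover, $\Lambda$ is closed under $P(f,h)$, where $f=f(s_0)$ and $h=h(s_0+1)$.

For $i\in\Lambda$ and $s\ge s_0$, (1) gives

$$\big(y^m(s_0)_i-y^m(s)_i\big)/\varepsilon_m\to\tau(s-s_0). \tag{12}$$

As $\mathcal B$ is bounded and $s$ is arbitrary, $\varepsilon_m\to0$. Consequently all the sequences $y^m(s)$ have the same limit $v$, and $v\in V$. By continuity, $h$ is optimal at $v$.

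*Step 2.* Condition (H3) is symmetric in the players, so it survives the possible interchange. Choose a recurrent class $R\subseteq\Lambda$ of $P(f,h)$, and take $S$ from Lemma 1.

For $s\ge s_0$, the vector $\mathbf 1-w(s)$ has entries in $[0,2]$ and vanishes on $R$. Consider the chain whose successive transition matrices are $\tilde P(f(s+1),h(s))$, $s=s_0,s_0+1,\dots$. Iterating the left inequality in (11) shows, for every $n$, that $1-w(s_0)_j$ is at most twice the probability that this chain, started in $j$, avoids $R$ for $n$ steps. By Lemma 1(b), $w(s_0)=1$ on $S$.

Hence $F(y^m(s_0))_i>0$ for all $i\in S$ and all large $m$. In view of Lemma 1(a), this contradicts Lemma 2, and (10) is proved. ∎

*Remark 1.* By (5), under (H1) and (H3) the policies $f_n$ and $h_n$ are $\epsilon$-optimal after $O(\log(1/\epsilon))$ steps. Taking $n=0$ in (9) shows that, on sets of bounded span, the distance from any vector $x$ to the solutions of the optimality equation is at most $C\operatorname{sp}F(x)$. The solution need not be unique up to a constant.

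When (H3) fails, slow convergence is possible but exceptional. The next result is related to the generic uniqueness of solutions studied by Hochart [10] and to the local criterion of [3].

**THEOREM 2.** *For every transition law there is a Lebesgue null set of rewards outside which (H1) implies the conclusion of Theorem 1(b).*

*Proof.* Consider the Lipschitz map $\Psi_q(x,g)=g\mathbf 1-F(x)$, from the $N$-dimensional space $\{x:x_N=0\}\times E^1$ to $E^N$. Call $q$ *regular* if $\Psi_q$ is differentiable, with invertible derivative, at each of its zeros. The irregular rewards form a semialgebraic set, by the Tarski–Seidenberg theorem, and so a measurable one.

Adding $c_i$ to all rewards of state $i$, for each $i$, replaces $\Psi_q$ by $\Psi_q-c$. By Rademacher's theorem and the area formula, the points where $\Psi_q$ lacks an invertible derivative have a null image. So the modified rewards are regular for almost every $c$. By Fubini's theorem, almost every $q$ is regular.

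Let $q$ be regular and satisfy (H1), normalized so that $g^*=0$. Then every $v\in V$ has a neighborhood on which $\operatorname{dist}(y,V)\le\kappa|F(y)|$ for some $\kappa$. If (10) failed for every $m$, Step 1 above would apply. Since $H$ is nonexpansive and fixes the points of $V$, we would have, for each $s\ge s_0$ and all large $m$,

$$|y^m(s_0)-y^m(s)|\le2\operatorname{dist}(y^m(s),V)\le2\kappa\varepsilon_m .$$

This contradicts (12) once $\tau(s-s_0)>2\kappa$. ∎

## 3. STATE-DEPENDENT GAIN

We now drop (H1). Under (H4), the iteration eventually runs in a smaller game to which Theorem 1 applies.

**LEMMA 4.** *Assume (H4), and let $a$ solve (2). Restrict the actions in each state $i$ to the strict saddle block of $A_i(a)$, and let $F^\circ$ be the map $F$ of the restricted game.*

(a) *There is a constant $\kappa$ such that, for $t\ge\kappa(1+|y|)$, we have $F(ta+y)=F^\circ(y)$, and the policies optimal at $ta+y$ use only actions of the blocks.*

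(b) *The restricted law satisfies (H4). It satisfies (H3) if the original law does.*

(c) *The vector $g^*$ solves (2), and for $a=g^*$ the equation $F^\circ(v)=g^*$ has a solution.*

*Proof.* (a) We have $M_i(ta+y)=tA_i(a)+M_i(y)$, which equals $M_i(y)$ on the block. For a suitable $\kappa$, the other entries in the rows of the block exceed $|M_i(y)|$, and the other entries in its columns are below $-|M_i(y)|$. An optimal pair of the block is then optimal in the whole matrix, and every action outside the block is a strictly inferior reply to it.

(b) A violation of (H3) in the restricted law is also one in the original law. For (H4), let $a'$ solve (2) for the restricted law. By (a), applied with zero rewards, $ta+a'$ solves (2) for the original law when $t$ is large. So $A_i(ta+a')$ has a strict saddle block, whose rows are nonnegative and whose columns are nonpositive.

For large $t$, every row outside the block of $A_i(a)$ has a negative entry in $A_i(ta+a')$, and every column outside it has a positive entry. The new block therefore lies inside the old one, where $A_i(ta+a')=A_i(a')$. It is thus a strict saddle block of the restriction of $A_i(a')$.

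(c) We prove the following by induction on $p$. *If a game satisfies (H4), and $F(z(r))\to c$ along a curve of the form (6), with arbitrary coefficients and exponents, then $F(v)=c$ is solvable.*

For $p=0$ take $v=a_0$. For $p\ge1$ we have $r^{\beta_1}M_i(z(r))\to A_i(a_1)$, so $a_1$ solves (2). Restrict the game by means of $a_1$. By (a), $F^\circ(z(r)-r^{-\beta_1}a_1)\to c$. By (b) and the induction hypothesis, $F^\circ(v)=c$ for some $v$. Then $F(ta_1+v)=c$ for large $t$, which completes the induction.

For the discounted values we have $a_1=c=g^*$, and the same step yields (c). ∎

The necessity of (H4) rests on a fact about matrix games.

**LEMMA 5.** *Let $\operatorname{val}A=0$. Let $\mathcal D$ be the set of matrices $B$ for which $\operatorname{val}(tA+B)$ is constant for large $t$. If $\mathcal D$ is dense, then $A$ has a strict saddle block.*

*Proof.* Fix the rows and columns of a square submatrix, mark restrictions to them by a prime, and suppose that $A'\ne0$. Let $\psi(G')=\det G'/\sigma(G')$. If $G'$ has inverse $Y$ and $\sigma(G')\ne0$, then $\psi=1/(\mathbf 1^TY\mathbf 1)$, and its derivative in the direction $A'$ is $\psi^2\,\mathbf 1^TYA'Y\mathbf 1$. The polynomial $Y\mapsto\mathbf 1^TYA'Y\mathbf 1$ is not zero, because it equals $A^{kl}$ at the matrix whose only nonzero entry is a $1$ in position $(l,k)$.

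Hence the numerator of $\frac{\partial}{\partial t}\psi(tA'+B')$ is a nonzero polynomial in $(t,B)$. The matrices $B$ for which it vanishes identically in $t$ form a proper algebraic set. Let $\mathcal N$ be the union of these sets over all square submatrices with $A'\ne0$. It is closed and nowhere dense.

Choose any row $k_0$ and any column $l_0$. Consider the matrices $B$ whose rows are totally ordered by strict entrywise inequality, with row $k_0$ largest, and whose columns are ordered in the same way, with column $l_0$ smallest. They form a nonempty open set, so one of them lies in $\mathcal D\setminus\mathcal N$.

For this $B$, the same rows and columns give a kernel of $tA+B$ for arbitrarily large $t$. The rational function $\psi(tA'+B')$ then takes one value infinitely often, and so is constant. As $B\notin\mathcal N$, we conclude that $A'=0$.

An optimal pair supported on this kernel is optimal in $B'$. By strict dominance it is the pure pair $(k,l)$ formed by the largest row and the smallest column of $B'$. Thus $A^{kl}=0$, and $(k,l)$ is a saddle point of $tA+B$ for arbitrarily large $t$.

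Let $K^\circ$ be the set of nonnegative rows of $A$, and $L^\circ$ the set of its nonpositive columns. Letting $t\to\infty$ shows that $k\in K^\circ$ and $l\in L^\circ$. So both sets are nonempty, and clearly $A=0$ on $K^\circ\times L^\circ$.

Suppose that $A^{k_0l_0}=0$ for some $k_0\in K^\circ$ and $l_0\notin L^\circ$, and use these in the construction above. Since $A^{k_0l}=0$ and $k$ is a best reply to $l$, we must have $k=k_0$. But then $l_0$ is a strictly better reply to $k$ than $l$ is, a contradiction. Hence $A^{kl}>0$ for all $k\in K^\circ$, $l\notin L^\circ$. The remaining sign condition follows by symmetry. ∎

**THEOREM 3.** *For a transition law $P$ and any $0<\tau<1$, the following are equivalent.*

(a) *$P$ satisfies (H3) and (H4).*

(b) *For all rewards and every $\rho>0$, there are constants $C$ and $\gamma<1$ such that*

$$\epsilon_n:=|F(x(n))-g^*|\le C\gamma^n\qquad\text{for all } n, \tag{13}$$

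*whenever $x(0)$ is within distance $\rho$ of the ray $\{tg^*:t\ge0\}$.*

*If these hold, then for all rewards and every $x(0)$ the sequence $x(n)-n\tau g^*$ converges geometrically. Moreover, for all large $n$, the stationary policies $f_n$ and $h_n$ guarantee $g_i^*-\epsilon_n$ and $g_i^*+\epsilon_n$, respectively, from every initial state $i$.*

*Proof.* Assume (a). Restrict the game by means of $a=g^*$, and take $v$ from Lemma 4(c). By Lemma 4(a) there is $t_0\ge0$ such that

$$H(v+tg^*)=v+(t+\tau)g^*\qquad\text{for } t\ge t_0 .$$

Let $|x(0)-tg^*|\le\rho$ with $t\ge0$, and put $y(n)=x(n)-(t+n\tau)g^*$. Comparison with the orbit of $v+(t+t_0)g^*$ gives

$$|y(n)|\le\rho':=\rho+2|v+t_0g^*| .$$

Hence, for $n\ge n_0=\lceil\kappa(1+\rho')/\tau\rceil$,

$$F(x(n))=F^\circ(y(n)),\qquad y(n+1)=y(n)+\tau\big(F^\circ(y(n))-g^*\big).$$

This is iteration (1) for the restricted game with rewards $q_i^{kl}-g_i^*$. That game satisfies (H3), and it satisfies (H1) with gain zero. Neither $n_0$ nor $\rho'$ depends on $t$, and $\epsilon_n\le2\rho'/\tau$ for all $n$. So Theorem 1 gives (13). Geometric convergence of $x(n)-n\tau g^*$ follows by summation.

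For $n\ge n_0$, the policy $f_n$ uses only nonnegative rows of the matrices $A_i(g^*)$. Under $f_n$, therefore, $E\,g^*_{i_t}\ge g^*_{i_0}$ at every stage, whatever player 2 does. Now (5) shows that $f_n$ guarantees $g^*_{i_0}-\epsilon_n$. The argument for $h_n$ is symmetric.

Conversely, assume (b). Then Theorem 1(c) holds, and so does (H3). To prove (H4), let $a$ solve (2), fix a state $i$, and put $A=A_i(a)$. By Lemma 5 it suffices to approximate an arbitrary matrix $B$ by members of $\mathcal D$.

The function $\operatorname{val}(tA+B)$ is bounded for $t\ge0$ and eventually rational, so it has a limit $\lambda$. Choose the rewards

$$q_i^{kl}=a_i+B^{kl}-\lambda,\qquad q_j^{kl}=a_j\quad(j\ne i).$$

Then $\eta(t)=\sup_{t'\ge t}|F(t'a)-a|$ tends to $0$. For $x(0)=ta$ with $t\ge0$, nonexpansiveness gives

$$|x(n)-(t+n\tau)a|\le\tau\sum_{m<n}\eta(t+m\tau). \tag{14}$$

For $t=0$, (14) gives $x(n)/n\to\tau a$, whereas (13) gives $x(n)/n\to\tau g^*$. So $g^*=a$, and (13) applies to all the initial vectors $ta$ with the same constants. Let $v^t$ be the limit of $x(n)-(t+n\tau)a$ when $x(0)=ta$. By (13) and (14),

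$$|v^t|\le n\tau\eta(t)+\frac{\tau C\gamma^n}{1-\gamma}\qquad\text{for every }n .$$

Hence $v^t\to0$ as $t\to\infty$.

Now fix $t$. Since $F$ is Lipschitz, $F(v^t+(t+n\tau)a)-a=O(\gamma^n)$. The $i$th component of this relation reads

$$\operatorname{val}\big((t+n\tau)A+B+A_i(v^t)\big)-\lambda=O(\gamma^n).$$

A rational function that decays geometrically along an arithmetic progression is zero. Thus $B+A_i(v^t)\in\mathcal D$, and these matrices tend to $B$. ∎

*Remark 2.* When $g^*$ is constant, the uniformity in Theorem 3(b) amounts to uniformity on sets of bounded span. We used it in proving that (H4) is necessary. We do not know whether geometric convergence of each individual sequence, for all rewards, already implies (H4).

We can now state exactly what replaces (H2) in Federgruen's conclusion about the bounds.

**COROLLARY.** *The gap $u(n)-d(n)$ tends to zero geometrically, for all rewards and all initial vectors, if and only if (H3) holds and every solution of (2) is a multiple of $\mathbf 1$.*

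*Proof.* If (2) has only constant solutions, then (H4) holds with the whole matrix as the block. Lemma 4(c) then gives (H1) for all rewards, a fact known from [1], and Theorem 1 applies.

Conversely, (H3) is necessary by Theorem 1. If $a$ is a nonconstant solution of (2), take $q_i^{kl}=a_i$ and $x(0)=0$. Then $x(n)=n\tau a$, and the gap equals $\operatorname{sp}a$ for all $n$. ∎

## 4. APPENDIX: RENEWAL GAMES WITHOUT SEPARABILITY

In a stochastic renewal game, the actions $(k,l)$ in state $i$ also determine an expected holding time $T_i^{kl}\in(0,\infty)$. As in [7], a policy pair is evaluated by the ratio of the expected reward to the expected time over $m$ transitions, as $m\to\infty$. We use the lower limit for player 1's guarantees and the upper limit for player 2's. The optimality equation is

$$\operatorname{val}\big(M_i(v)-g\,[T_i^{kl}]\big)=0,\qquad i\in\Omega. \tag{15}$$

The reduction to discrete time in [7] keeps the state space and requires $T_i^{kl}=\alpha_i^k\beta_i^l$. The requirement disappears if the state space is doubled. Representing delays by waiting states is a familiar modelling device; what matters here is that it preserves (H3).

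Choose the unit of time so that all $T_i^{kl}\ge1$. Put $\Theta=\max T_i^{kl}$ and $\omega_i^{kl}=(T_i^{kl}-1)/\Theta\in[0,1)$. The *enlarged game* is the following discrete-time game, with a waiting state $j'$ for each $j\in\Omega$.

- In state $i$, the pair $(k,l)$ earns $q_i^{kl}$. It leads to $j$ with probability $(1-\omega_i^{kl})P_{ij}^{kl}$, and to $j'$ with probability $\omega_i^{kl}P_{ij}^{kl}$.
- State $j'$ has one action pair and reward $0$. The system moves to $j$ with probability $1/\Theta$, and otherwise stays.

We mark the quantities of this game by a hat. Direct substitution gives $\hat F(x)_{j'}=(x_j-x_{j'})/\Theta$ and

$$\hat M_i(x)^{kl}=M_i(x)^{kl}-(T_i^{kl}-1)\sum_jP_{ij}^{kl}\,\hat F(x)_{j'} , \tag{16}$$

where $M_i(x)$ involves only the components of $x$ in $\Omega$.

**THEOREM 4.** *Fix a transition law and arbitrary positive expected holding times, and apply (1) to the enlarged game.*

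(a) *In the renewal game, $f_n$ guarantees $d(n)$ to player 1, and $h_n$ holds him down to $u(n)$.*

(b) *If (15) has a solution $(g,v)$, then $d(n)$ and $u(n)$ converge to $g$.*

(c) *This convergence is geometric, for all rewards for which (15) is solvable and all initial vectors, if and only if $P$ satisfies (H3).*

*Proof.* (a) Every entry of $(f_n)_i\hat M_i(x(n))$ is at least $d(n)$, and so is every $\hat F(x(n))_{j'}$. By (16),

$$(f_n)_i\big(M_i(x(n))-d(n)[T_i^{kl}]\big)\ge0 .$$

Summing along the play, the expected reward over $m$ transitions is at least $d(n)$ times the expected time, minus $\operatorname{sp}x(n)$. The expected time is at least $m$, and the claim follows. The proof for $h_n$ is symmetric.

(b) By (16), $\hat F(x)=g\mathbf 1$ holds exactly when $x_{j'}=x_j-\Theta g$ for all $j$, and $g$ together with the restriction of $x$ to $\Omega$ solves (15). So (15) is solvable if and only if the enlarged game satisfies (H1). Under (H1) the bounds converge to $g$, by [16] or by [2], Theorem 15.

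(c) Under any pure stationary pair, the enlarged chain observed at its visits to $\Omega$ has transition matrix $P(f,h)$. Hence the recurrent classes correspond to each other, the probabilities $e_j$ are unchanged, and $e_{j'}=e_j$. No player can escape at a waiting state. The enlarged law therefore satisfies (H3) if and only if $P$ does.

Sufficiency now follows from Theorem 1. For necessity, apply Lemma 3 to the enlarged law. Its rewards vanish at the waiting states, so they come from a renewal game with the given law and holding times. ∎

The resulting method requires $N$ matrix games of the original sizes per step.

**Algorithm**

*Step 0.* Form the enlarged game. Choose $0<\tau<1$, $\epsilon>0$ and $x\in E^{2N}$.

*Step 1.* Compute $\hat F(x)$, its smallest and largest components $d$ and $u$, and a pair $(f,h)$ that is optimal at $x$.

*Step 2.* If $u-d\le\epsilon$, return the interval $[d,u]$ and the $\epsilon$-optimal policies $f$ and $h$. Otherwise replace $x$ by $x+\tau\hat F(x)$, subtract $x_N\mathbf 1$, and go to Step 1.

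The algorithm stops whenever (15) is solvable. If (H3) holds as well, it stops after $O(\log(1/\epsilon))$ steps, with a constant that depends on the game, on $\tau$ and on the initial vector.
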